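# Norm-increasing paths on zonotopes: a smoothed polynomial bound in every rank, and the worst and random cases in fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a positive semidefinite quadratic form of rank $d$ in $n$ binary variables amounts to finding a point of largest norm in a $d$-dimensional zonotope with $n$ generators. Ferrez, Fukuda and Liebling proposed climbing along its edges, and asked how long such monotone paths are and how the method behaves on average. We prove that if generators of length at most one are perturbed by independent Gaussian noise of standard deviation $\sigma\le 1$, then the longest monotone path has expected length polynomial in $n$, $d$ and $1/\sigma$. The bound extends to all sequences of improving flips, to forms of any signature, and to max-cut with squared Euclidean weights, for which the previous bound was exponential in $d$. Without noise, for each fixed $d\ge2$, the only monotone path from an extreme point to a sink can have length $\Omega(n^{d-1})$, the largest possible order. For standard Gaussian generators and fixed $d\ge 2$, the expected number of sinks is $\Theta(n^{(d-1)/2})$, and with high probability all monotone paths have length at most $n^{3/2+o(1)}$, or $n^{1+o(1)}$ if $d\le3$. In the same model, the probability that any monotone path leads from a random start to the optimum tends to zero.

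## 1 Introduction

Let $V$ be a real $d\times n$ matrix with columns $v^1,\dots,v^n$. The problem

$$\max\ \|Vx\|^2\qquad\text{subject to}\quad x\in\{0,1\}^n$$

is the convex case of zero-one quadratic maximization (01QP), and is NP-hard. For fixed $d$ it is polynomially solvable [2], because the optimum is among the $O(n^{d-1})$ extreme points of the zonotope $Z=V[0,1]^n$. With $d$ as a parameter it is W[1]-hard [10, 11].

Besides an algorithm that lists the extreme points, Ferrez, Fukuda and Liebling [14] proposed a heuristic of simplex type. Direct each edge of $Z$ towards its end of larger norm, and walk in the resulting *norm-oriented graph* from a random extreme point to a sink. In their experiments the walks were very short and usually ended at the optimum, although random instances tended to have several sinks. They asked for the length of monotone paths and for the expected behavior of randomized methods of this kind.

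The purpose of this article is to treat these questions for all pivot rules at once. There are three results.

(a) *Worst case* (Section 3). For every fixed $d\ge2$ there are instances and starting points on which every pivot rule visits a constant fraction of the extreme points, and makes $\Omega(n^{d-1})$ steps.

(b) *Smoothed instances* (Section 4). This is the main result. Perturb arbitrary generators of length at most one by independent Gaussian noise of standard deviation $\sigma\le1$, as in the model of Spielman and Teng [22]. Then the longest monotone path has expected length at most $(nd/\sigma)^C$, where $C$ is an absolute constant. The rank is unrestricted, and the bound holds for arbitrary improving flips and for indefinite forms.

(c) *Random instances* (Section 5). For standard Gaussian generators and fixed $d\ge2$, we find the order of the expected number of sinks. With high probability, a climb from a random start takes between $n^{1-o(1)}$ and $n^{3/2+o(1)}$ steps, and $n^{1+o(1)}$ steps if $d\le3$. As $n$ grows, the probability that the optimum is reachable at all from the start tends to zero.

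For a linear objective, a monotone path on a zonotope has at most $n$ edges, see [6]. For quadratic objectives, exponentially long flip sequences are known [20, 21], but these constructions place no bound on the rank. When all edge weights of a max-cut instance are perturbed independently, the number of flips is quasi-polynomial on every graph [8, 13] and, with high probability, polynomial on the complete graph [3, 5]. Such noise destroys low rank, and the proofs rely on the gains being linear in the random variables.

The result closest to (b) is due to Etscheid and Röglin [12]. They perturb $n$ points of $\mathbb R^d$, take squared distances as weights, and bound the number of flips by a quantity polynomial in $n$ and $1/\sigma$ but exponential in $d$. Our theorem covers their problem and removes the exponential dependence. For the $k$-means method, which is not a single-flip method, a bound polynomial in the dimension was proved in [4].

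## 2 Zonotopes, flips and the norm-oriented graph

We write $(\cdot,\cdot)$ for the inner product, $e_i$ for the unit vectors, $S$ for the unit sphere of $\mathbb R^d$, and $\hat z=z/\|z\|$. The matrix $V$ is *regular* if no column is zero and no two are parallel.

We use the duality between zonotopes and arrangements, reviewed in [14, Section 3]. For regular $V$, the extreme points of $Z$ correspond bijectively to the cells of the arrangement of the hyperplanes $(v^i)^\perp$. The cell containing $u$ gives the point $Vx$, where $x_i=1$ exactly when $(v^i,u)>0$, and this $x$ is its only preimage in the cube. Two extreme points are adjacent if and only if their vectors $x$ differ in one coordinate. There are at most $2\sum_{i<d}\binom{n-1}{i}$ extreme points.

An edge path is *monotone* if the norm strictly increases along it. A *sink* is an extreme point with no neighbor of larger norm. A *flip* changes one coordinate of $x$, and its *gain* is the change of the objective. A sequence of flips is *improving* if all gains are positive. For regular $V$, every monotone path is thus an improving sequence for $\|Vx\|^2$.

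**Lemma 2.1** *Let $V$ be regular, $x\in\{0,1\}^n$, $z=Vx$ and $\xi_i=2x_i-1$. If $z$ is a sink, then*

$$\xi_i(v^i,z)>0\quad\text{for all } i.\tag{2.1}$$

*Conversely, $z$ is a sink if*

$$2\xi_i(v^i,z)>\|v^i\|^2\quad\text{for all } i.\tag{2.2}$$

**Proof.** At a sink, each edge vector $y$ satisfies $2(z,y)+\|y\|^2\le0$, so $(z,y)<0$. Hence $z$ is the unique maximizer of $(z,\cdot)$ on $Z$. Comparing it with $z-\xi_iv^i\in Z$ gives (2.1). Under (2.2), the vector $z$ lies in a cell whose extreme point is $z$, and every flip decreases the norm. ∎

## 3 Long monotone paths

**Theorem 3.1** *Let $d\ge2$, $p\ge1$ and $n=6p(d-1)+1$. There are a regular rational $d\times n$ matrix and an extreme point of its zonotope from which exactly one monotone path leads to a sink. The length of this path is at least*

$$3\left(\frac{n-1}{3(d-1)}\right)^{d-1}.$$

For fixed $d$ this is the order of the number of all extreme points. For $p=1$ it is exponential in $n$. We first build a winding path in a grid, in the spirit of Klee and Minty [18], and then place the grid in the graph of a zonotope.

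### A function on a grid

Put $k=d-1$, $m=3p$ and $K=4m$. The function $c(l)=2\cos(\pi l/3)$ runs periodically through $2,1,-1,-2,-1,1$. Its absolute value is $2$ at multiples of three and $1$ at other integers. Its sign changes on the middle step between consecutive multiples of three.

For $t\in\{-m,\dots,m\}^k$ put $c_0=1$, $c_k=0$ and $c_j=c(t_j)$ for $0<j<k$. Define

$$\Phi(t)=\sum_{j=1}^kK^{-j}\Big(c_{j-1}t_j-(m-\tfrac12)|c_{j-1}|-|c_j|\Big).$$

A *forward move* of coordinate $j$ adds $\operatorname{sgn}c_{j-1}$ to $t_j$, and a *backward move* subtracts it. Coordinate $j$ is *finished* if $t_j=m\operatorname{sgn}c_{j-1}$. Writing $\Delta$ for the change under a forward move of $j$, we have

$$K^j\Delta\Phi=|c_{j-1}|-\Delta|c_j|+K^{-1}\Big(t_{j+1}\Delta c_j-(m-\tfrac12)\Delta|c_j|\Big).\tag{3.3}$$

The last term is absent for $j=k$, and is always at most $1/2$ in absolute value. So (3.3) is positive unless $j<k$, $|c_{j-1}|=1$ and the move lands on a multiple of three. Call such a move a *gate*. At a gate, (3.3) equals $K^{-1}(t_{j+1}\operatorname{sgn}c_j-m+\frac12)$. This is positive if coordinate $j+1$ is finished and negative otherwise. It follows that a backward move of $j$ can increase $\Phi$ only if $j<k$, $3\mid t_j$ and $j+1$ is unfinished.

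Say that $t$ is *at stage* $i\in\{0,\dots,k\}$ if

- every coordinate $j>i$ is finished,
- coordinate $i$ is unfinished, when $i\ge1$, and
- every coordinate $j<i$ is one forward move before a multiple of three.

At such a point no backward move increases $\Phi$. The forward move of any $j<i$ is a gate that decreases $\Phi$. Hence the forward move of $i$ is the only increasing move, and at stage $0$ there is none.

If this move changes the sign of $c_i$, the new point is at stage $i+1$, and coordinate $i+1$ is $2m$ moves from being finished. Otherwise the new point is at stage $i$, or at stage $i-1$ if coordinate $i$ has just finished.

Start with $t_1=-m$ and all other coordinates finished. The ascent is then forced until stage $0$ is reached. Each sweep of a coordinate $j<k$ across its range contains $2p$ sign changes, and each of these causes a full sweep of coordinate $j+1$. The last coordinate alone therefore makes $6p(2p)^{k-1}=3(2p)^k$ moves.

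### Realization by a zonotope

**Proof of Theorem 3.1.** Take variables $x_{j,l}$ for $1\le j\le k$ and $-m<l\le m$. Encode $t$ by the vector $x(t)$ that has $x_{j,l}=1$ exactly for $l\le t_j$. For a small rational $\gamma>0$, let $A$ be the matrix with columns

$$a^{j,l}=e_j+\gamma K^{-j-1}\big(c(l)-c(l-1)\big)e_{j+1}\in\mathbb R^k,$$

where $e_{k+1}=0$. With $O(\cdot)$ referring to $\gamma\to0$,

$$\tfrac12\|Ax(t)\|^2=\tfrac12\sum_j(t_j+m)^2+\gamma\sum_{j\ge2}K^{-j}(t_j+m)\big(c_{j-1}-c(-m)\big)+O(\gamma^2).$$

The coefficient of $\gamma$ differs from $\Phi(t)$ by a sum of functions of single coordinates. Any such sum is an affine function of $x(t)$. We can therefore choose $b_{j,l}=-(l+m-\frac12)+\gamma b'_{j,l}$, with rational $b'$ independent of $\gamma$, so that $g(x)=\frac12\|Ax\|^2+(b,x)$ satisfies

$$g(x(t))=\gamma\big(\Phi(t)+\text{const}\big)+O(\gamma^2).$$

For $\gamma=0$, every binary $x$ not of the form $x(t)$ has $g(x)\le-1$.

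Let $V$ have the columns $(a^{j,l},\gamma b_{j,l})\in\mathbb R^d$ and one more column $(0,1/\gamma)$, with variable $x_0$. This matrix is regular for small $\gamma$. If $x_0=1$, then $\frac12\|Vx\|^2=\frac1{2\gamma^2}+g(x)+O(\gamma^2)$. If $x_0=0$, then $\|Vx\|=O(1)$. Consequently, for small $\gamma$, the improving flips from $x(t)$ with $x_0=1$ are exactly the grid moves that increase $\Phi$.

Finally, the vector $(t_1+m,\dots,t_k+m,1/\gamma)$ has inner product $t_j-l+\frac12+O(\gamma)$ with column $(j,l)$, and positive inner product with the last column. So every grid point gives an extreme point of $Z$, and every grid move gives an edge. The forced ascent is the required path. ∎

## 4 Smoothed length of monotone paths

Let $n\ge2$, $d\ge1$ and $0<\sigma\le1$. In this section

$$v^i=a^i+\sigma g^i\qquad(i=1,\dots,n),\tag{4.4}$$

where the $a^i\in\mathbb R^d$ are arbitrary with $\|a^i\|\le1$, and the $g^i$ are independent standard Gaussian vectors. Fix a diagonal $d\times d$ matrix $D$ with diagonal entries $\pm1$ and a point $\bar x\in[0,1]^n$. We consider two objectives on $\{0,1\}^n$:

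$$f_1(x)=(x-\bar x)^TV^TDV(x-\bar x),\qquad f_2(x)=\sum_{i<j:\ x_i\ne x_j}\|v^i-v^j\|^2 .$$

Every symmetric matrix of rank $d$ has the form $V^TDV$. The choice $\bar x=0$ gives 01QP, and $\bar x=(\frac12,\dots,\frac12)$ gives its $\pm1$ version. The function $f_2$ is the squared Euclidean max-cut objective of [12].

**Theorem 4.1** *There is an absolute constant $C$ with the following property. In the model (4.4), let $T$ be the largest length of an improving sequence for $f_1$, or for $f_2$, over all starting points. Then*

$$\mathbb E\,T\le(nd/\sigma)^C .$$

*In particular, for $d\ge2$ this bounds the expected length of the longest path in the norm-oriented graph.*

We show that a run of $O(d)$ flips is unlikely to have only small gains. If the run involves many more than $d$ indices, the $d$ numbers describing its starting point cannot make all gains small. Otherwise indices repeat, and the starting point can be eliminated. For the second case we borrow the pairing of successive flips from [13], the minimal blocks and their counting from [3, 5], and the decoupling inequality used in [9]. The observation that joins these is that $O(d)$ quadratic constraints then suffice, and that up to $d/2$ of them can be handled together by Hölder's inequality.

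### Blocks

Divide all vectors by $\sigma$, so that the noise is standard and $\|a^i\|\le1/\sigma$. Put $M=1/\sigma+\sqrt d+2\sqrt n$, and let $\mathcal M$ be the event that $\|v^i\|\le M$ for all $i$. Since $\mathbb P(\|g^i\|>\sqrt d+y)\le e^{-y^2/2}$, this event fails with probability at most $2^{-n}$. Until Theorem 4.1 is proved, all implied constants are absolute.

A *block* is a nonempty run of consecutive flips in an improving sequence. Its *pattern* is the list $(i_1,\eta_1),\dots,(i_\ell,\eta_\ell)$, where step $t$ adds $\eta_te_{i_t}$ to $x$. Its *length* is $\ell$, and its *size* $s$ is the number of distinct indices. There are at most $(2n)^\ell$ patterns of length $\ell$. A block never visits a point twice, so $\ell<2^s$. It is *$\varepsilon$-slow* if all its gains are at most $\varepsilon$.

Put $w=24d$ for $d\ge4$ and $w=2^{36}$ for $d\le3$. Call a block *wide* if $s=12d$ and $\ell\le w$. Call it *dense* if $\ell\ge2s$, and *critical* if it is dense and no proper sub-block is dense. Deleting the last step shows that a critical block has $\ell=2s$.

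Every block of length $w$ contains a wide block or a critical block of size less than $12d$. For $d\le3$ it always contains a wide one, because $\ell<2^s$.

### Wide blocks

**Lemma 4.2** *For $0<\varepsilon\le1/4$, the probability that $\mathcal M$ holds and some wide block is $\varepsilon$-slow is at most $\big((nM)^{O(1)}\varepsilon\big)^d$.*

**Proof.** Fix one of the $n^{O(d)}$ patterns, and order its indices by first occurrence.

For $f_1$, put $z=V(x-\bar x)$. The step $(i,\eta)$ adds $\eta v^i$ to $z$ and has gain

$$2\eta(v^i,Dz)+(v^i,Dv^i).\tag{4.5}$$

For $f_2$, put $\xi_j=2x_j-1$, $m=\sum\xi_j$, $z=\sum\xi_jv^j$ and $p=\sum\xi_j\|v^j\|^2$. The step $(i,\eta)$ adds $2\eta(1,v^i,\|v^i\|^2)$ to $(m,z,p)$ and has gain

$$-\eta\sum_j\xi_j\|v^i-v^j\|^2=-\eta\big(m\|v^i\|^2-2(v^i,z)+p\big).\tag{4.6}$$

On $\mathcal M$, round the initial $z$ to a fixed net with error at most $\varepsilon/(4M)$. For $f_2$, also round the initial $p$ with error at most $\varepsilon/2$, and record the initial integer $m$. There are at most $((nM)^{O(1)}/\varepsilon)^{d+1}$ outcomes. Recompute the gains from the rounded initial values, using the exact updates above. For an $\varepsilon$-slow block, all recomputed gains lie in $[-2\varepsilon,2\varepsilon]$.

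Now fix the rounded values. The recomputed gains become polynomials in the vectors of the pattern. Call an index $i$ *useful* if one of these polynomials depends only on $v^i$ and earlier vectors, and is quadratic in the first coordinate of $v^i$ with a constant leading coefficient of absolute value at least $1$.

For $f_1$ every index is useful, by (4.5) at its first occurrence. For $f_2$, let $i$ be any index but the last in our order, first occurring at step $t$. If $m\ne0$ before step $t$, then $i$ is useful. If step $t+1$ flips an earlier index, then $i$ is again useful, since that gain contains $\pm2\|v^i\|^2$ through $p$. In the remaining case, step $t+1$ introduces the next index with $m=\pm2$, and that index is useful. So at least $6d$ indices are useful.

A quadratic with leading coefficient at least $1$ in absolute value lies in $[-2\varepsilon,2\varepsilon]$ on a set of length at most $4\sqrt\varepsilon$. A normal variable of variance one falls in this set with probability at most $2\sqrt\varepsilon$. Exposing the vectors in order, we find that all recomputed gains are small with probability at most $(4\varepsilon)^{3d}$. Since $d+1\le2d$, a union bound finishes the proof. ∎

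### Critical blocks

If $t<t'$ are successive occurrences of an index $i$, we call

$$\alpha=\sum_{t<\tau<t'}\eta_\tau e_{i_\tau}\in\{0,\pm1\}^n$$

an *arc* of $i$. It depends only on the pattern and has $\alpha_i=0$. It is nonzero, because no point is visited twice. Adding the gains of steps $t$ and $t'$ cancels the starting point. By (4.5) and (4.6), in an $\varepsilon$-slow block every arc $\alpha$ of $i$ satisfies

$$|(v^i,DV\alpha)|\le\varepsilon\quad\text{for }f_1,\qquad\Big|\sum_j\alpha_j\|v^i-v^j\|^2\Big|\le\varepsilon\quad\text{for }f_2.\tag{4.7}$$

Call a family of arcs *independent* if there is a set $A$ of indices with two properties. Each arc of the family belongs to an index in $A$. For each $i\in A$, the arcs of $i$ in the family are linearly independent after the coordinates in $A$ are deleted. No condition relates arcs of different indices. Subfamilies of an independent family are independent.

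**Lemma 4.3** *A critical block of size $s$ has an independent family of at least $\max\{2,s/6\}$ arcs.*

**Proof.** The length is $2s$. Not every index occurs exactly twice, since the block does not return to its start. So some index $i$ occurs at least three times. Delete coordinate $i$ from the current points at three successive occurrences. The resulting binary vectors are distinct, since no edge of the cube is used twice. Hence they are not collinear, and the two arcs between them form an independent family with $A=\{i\}$.

Let $s_1$ indices occur once and $s_2$ more than once. For each repeated index $i$ choose an arc and an index $j(i)\neq i$ in its support. For a uniformly random set $A$, we have $i\in A$ and $j(i)\notin A$ with probability $1/4$. So there is an independent family of at least $s_2/4$ arcs.

Suppose next that $s_1\ge1$, and let $A$ be the set of repeated indices. Removing the other indices splits the block into proper sub-blocks of total length $2s-s_1$. None is dense, so their sizes add up to at least $s-s_1/2$. If $i$ occurs in $b_i$ of them, then $b_i-1$ arcs of $i$ pass over an index that occurs only once. That coordinate is nonzero in this arc and zero in all other arcs of $i$. These arcs thus form an independent family, of size

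$$\sum_{i\in A}(b_i-1)\ge s-s_1/2-s_2=s_1/2 .$$

Finally, $\max\{s_2/4,s_1/2\}\ge s/6$. ∎

**Lemma 4.4** *For a fixed independent family of $R$ arcs with $2\le R\le d/2$, the probability that all of them satisfy (4.7) is at most $(2\varepsilon)^{R/2}$.*

**Proof.** Call this probability $P$. Obtain $\tilde V$ from $V$ by redrawing the columns outside $A$. By the Cauchy–Schwarz inequality, applied to the conditional probability given the columns in $A$, the inequalities hold for both $V$ and $\tilde V$ with probability at least $P^2$.

Put $\Gamma=D(V-\tilde V)/\sqrt2$, taking $D=I$ for $f_2$. Its columns in $A$ vanish, and its other entries are independent standard normal variables. Subtract the two versions of (4.7). For either objective and each arc $\alpha$ of $i$ in the family, the number $(v^i,\Gamma\alpha)$ must lie in an interval of length at most $2\sqrt2\,\varepsilon$. This interval is determined by the columns of $V$ and $\tilde V$ outside $A$. Condition on these columns. The vectors $v^i$ with $i\in A$ remain independent, with identity covariance.

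Let $\alpha^1,\dots,\alpha^r$ be the arcs of $i$ in the family. The joint density of the numbers $(v^i,\Gamma\alpha^l)$ is at most $(2\pi)^{-r/2}/U_i$, where $U_i$ is the $r$-dimensional volume spanned by the vectors $\Gamma\alpha^l$. With the coordinates in $A$ deleted, the arcs span volume at least $1$, because their Gram determinant is a positive integer. So $U_i$ is at least the volume spanned by the images under $\Gamma$ of an orthonormal basis of their span. These images are independent standard Gaussian vectors. By Gram–Schmidt, their volume is a product of chi variables with $d,d-1,\dots,d-r+1$ degrees of freedom.

Multiplying over $i\in A$ and removing the conditioning, we get

$$P^2\le\Big(\frac{2\varepsilon}{\sqrt\pi}\Big)^R\ \mathbb E\prod_{l=1}^RY_l^{-1},$$

where each $Y_l$ is a chi variable with at least $d-R+1\ge R+1$ degrees of freedom. The $Y_l$ may be dependent. By Hölder's inequality the expectation is nevertheless at most

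$$\mathbb E\,\chi_{R+1}^{-R}=\frac{2^{-R/2}\sqrt\pi}{\boldsymbol\Gamma((R+1)/2)}\le1,$$

where $\boldsymbol\Gamma$ is the gamma function. ∎

**Proof of Theorem 4.1.** Let $d\ge4$, and consider critical blocks of a given size $s<12d$. Put

$$R=\min\big\{\lfloor d/2\rfloor,\ \max\{2,\lceil s/6\rceil\}\big\}.$$

Then $2\le R\le d/2$ and $s\le36R$, so there are at most $(2n)^{72R}$ patterns. By Lemmas 4.3 and 4.4, some such block is $\varepsilon$-slow with probability at most $\big(2(2n)^{144}\varepsilon\big)^{R/2}$.

There are at most $n$ possible sizes, and $\min\{1,y^a\}\le y$ for $a\ge1$. Together with Lemma 4.2 this gives, for all $d\ge1$ and $\varepsilon>0$,

$$\mathbb P(\mathcal M\text{ holds and some block of length }w\text{ is }\varepsilon\text{-slow})\le(nM)^{O(1)}\varepsilon .$$

On $\mathcal M$ the objective varies by at most $2n^2M^2$. If $T\ge jw$, some block of length $w$ is therefore $(2n^2M^2/j)$-slow. As $T<2^n$ always holds,

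$$\mathbb E\,T\le 2^n\,\mathbb P(\mathcal M\text{ fails})+w+w\sum_{j=1}^{2^n}\frac{(nM)^{O(1)}}{j}\le(nd/\sigma)^{O(1)} .$$

For $d\ge2$ the matrix $V$ is almost surely regular, which gives the last assertion. ∎

### Fixed rank

We have not tried to make $C$ small. For convex problems of fixed rank, the method of Lemma 4.2 alone gives an exponent close to two.

**Theorem 4.5** *Fix $d\ge2$ and $0<\gamma\le1$. There is a constant $w_0$ such that, in the model (4.4), the following holds with probability tending to one as $n\to\infty$, uniformly in $\sigma$ and the $a^i$. Any $w_0$ consecutive improving flips for $\|Vx\|^2$ raise $\|Vx\|$ by at least $\sigma(\sigma/n)^{1+\gamma}$, and every improving sequence has length at most $(n/\sigma)^{2+2\gamma}$.*

**Proof.** Normalize as before, but now take $M=1/\sigma+\sqrt d+2\sqrt{\ln n}$. Then $\mathcal M$ fails with probability at most $1/n$. Put $\lambda=(\sigma/n)^{1+\gamma}$, fix an integer $s>8d/\gamma$, and let $w_0=2^s$. Constants may depend on $d$ and $\gamma$.

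For a standard Gaussian $g\in\mathbb R^d$, the density of $\|g+c\|^2$ is $O(1/(1+\|c\|))$. Indeed, the contribution of a plane containing $c$ has density $\frac12e^{-(y+\|c\|^2)/2}I_0(\|c\|\sqrt y)$ at $y$, and the Bessel function satisfies $I_0(r)=O(e^r/\sqrt{1+r})$.

Suppose that $\mathcal M$ holds and a block of length $w_0$ raises the norm by less than $\lambda$. It has an initial part of size $s$, for which there are $O(n^s)$ patterns. Round its starting point $Vx$ to a point $y$ of a net, with error at most $\lambda/M$. The net has $O((n/\sigma)^{4d})$ points, and the recomputed gains are $O(\lambda(1+\|y\|))$ in absolute value.

Fix the pattern and $y$. At the first occurrence of $i$, the recomputed gain is $\|g^i+c\|^2-\|y'\|^2$, where $c=a^i\pm y'$ and $y'$ is determined by the earlier vectors. If these have norm at most $M$, then $\|y'-y\|\le sM$, and so $1+\|y\|=O(M(1+\|c\|))$. The gain is then small with conditional probability $O(\lambda M)$.

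Since $n\lambda M=O((n/\sigma)^{-\gamma/2})$, the union bound is $O((n/\sigma)^{4d-\gamma s/2})=o(1)$. The bound on the length follows from $\|Vx\|\le nM$. ∎

## 5 Random instances

In this section $d\ge2$ is fixed, $n\to\infty$, and the generators are independent standard Gaussian vectors. Their directions are uniform, as in the experiments of [14], but their lengths are not equal. A *random start* is the extreme point maximizing $(u,\cdot)$, where $u\in S$ is uniform and independent of $V$. Implied constants may depend on $d$. "With high probability" means with probability tending to one.

**Theorem 5.1** *Fix $d\ge2$ and $\gamma>0$, and let the generators be independent standard Gaussian vectors.*

1. *The expected number of sinks is $\Theta(n^{(d-1)/2})$.*
2. *With high probability, every monotone path has at most $n^{3/2+\gamma}$ edges, and at most $n^{1+\gamma}$ edges if $d\le3$. With high probability, every path from a random start to a sink has at least $n^{1-\gamma}$ edges.*
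3. *With high probability, no monotone path leads from a random start to a point of $Z$ of largest norm.*

For $u\in S$ we put

$$z(u)=\sum_{i:\,(v^i,u)>0}v^i,\qquad h(u)=(z(u),u),\qquad t(u)=z(u)-h(u)u .$$

Thus $h$ is the support function of $Z$, and $t$ is its gradient on the sphere inside each cell. We have $\mathbb E\,z(u)=\mu u$ with $\mu=n/\sqrt{2\pi}$. For fixed $u$, given that $j$ generators satisfy $(v^i,u)>0$, the vector $t(u)$ is centered Gaussian in $u^\perp$ with covariance $jI$.

### Number of sinks

**Proof of part 1.** Put $k=d-1$. By Lemma 2.1, it suffices to bound the expected number of $x$ satisfying (2.1) from above, and that for (2.2) from below.

Fix $x$ with $j\ge1$ ones, and let $z=Vx$. Write $v^i=y_i\hat z+w^i$ with $w^i\perp z$. The vector $z$ is independent of the vectors $v^i-x_iz/j$, whose joint law is rotation invariant. This has two consequences.

First, after identifying $z^\perp$ with $\mathbb R^k$, the $w^i$ are independent of $(y_1,\dots,y_n)$. They are distributed as $g^i-x_i\bar g$, where the $g^i\in\mathbb R^k$ are standard Gaussian and $\bar g=\sum x_ig^i/j$.

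Second, $(y_1,\dots,y_n)$ is distributed as a standard Gaussian vector, except that its component $Y=j^{-1/2}\sum x_iy_i$ has the chi distribution with $d$ degrees of freedom. Its density relative to the standard Gaussian law is therefore $\kappa\max\{Y,0\}^k$, where $\kappa>0$ depends only on $d$.

Condition (2.1) prescribes the signs of all $y_i$, an event of standard Gaussian probability $2^{-n}$. Sum over $x$. The expected numbers of solutions of (2.1) and (2.2) are then, respectively,

$$\kappa\,\mathbb E\big[(X/\sqrt j)^k\big]\qquad\text{and}\qquad\kappa\,\mathbb E\big[(X/\sqrt j)^k\,\mathbf 1_{\mathcal E}\big].$$

Here $x$ is uniform, the $\beta_i$ are absolute values of independent standard normal variables, and $X=\sum x_i\beta_i$. The case $x=0$ contributes zero. The event $\mathcal E$ says that $\beta_i(2X-\beta_i)>\|w^i\|^2$ for all $i$.

Since $X^2/j\le\sum\beta_i^2$, the first expectation is $O(n^{k/2})$. For the second, with high probability $\sum\|w^i\|^2\le2kn$ and $\max\|w^i\|^2\le n/6$. Given such $w^i$, the probability that $\beta_i>3\|w^i\|^2/n$ for all $i$ is at least

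$$\prod_i\big(1-3\|w^i\|^2/n\big)\ge e^{-12k}.$$

With high probability also $X\ge n/3\ge\max\beta_i$. Together these events imply $\mathcal E$ and $X/\sqrt j\ge\sqrt n/3$. ∎

### Length of paths

In this subsection $\tilde O$ hides powers of $\log n$.

**Lemma 5.2** *With high probability, $\|v^i\|=\tilde O(1)$ for all $i$, and the following hold for all $u,u'\in S$, where $r=\|u-u'\|$.*

1. *$\|z(u)-\mu u\|=\tilde O(\sqrt n)$.*
2. *At least $nr/4-\tilde O(1)$ generators occur in exactly one of the sums $z(u)$ and $z(u')$.*
3. *$\|t(u)-t(u')\|=\tilde O(1+\sqrt{nr})$.*

**Proof.** For a fixed pair, a generator occurs in exactly one of the sums with probability between $r/\pi$ and $r/2$, independently of its length. Bernstein's inequality gives statements 1 and 2, and also

$$\|z(u)-z(u')-\mu(u-u')\|=\tilde O(1+\sqrt{nr}),$$

with failure probability smaller than any power of $n$. So these estimates hold simultaneously on a net of mesh $1/n$. By the same inequality, only $\tilde O(1)$ of the hyperplanes pass within $1/n$ of any net point. The estimates therefore extend to all pairs.

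Finally, $t(u)$ is the projection of $z(u)-\mu u$ onto $u^\perp$. The projections for $u$ and $u'$ differ by $O(r)$ in operator norm, and $r\sqrt n=O(\sqrt{nr})$. This gives statement 3. ∎

**Proof of part 2.** All extreme points have norm $\mu+\tilde O(\sqrt n)$. Theorem 4.5, with $a^i=0$ and $\sigma=1$, gives the bound $n^{3/2+\gamma}$.

A random start $z(u)$ has $\|t(u)\|\ge\sqrt n/\log n$ with high probability. A sink $z$ equals $z(\hat z)$ by (2.1), so $t(\hat z)=0$. By Lemma 5.2, $\|u-\hat z\|\ge1/\tilde O(1)$, and a path between the two points needs $n/\tilde O(1)$ flips.

Now let $d\le3$, and fix a small $\delta>0$. There is a constant $s$ such that, with high probability, for every orthonormal pair $u,u'$, fewer than $s$ generators satisfy

$$|(v^i,u)|\le n^{\delta-1}\quad\text{and}\quad|(v^i,u')|\le n^{-2\delta}.\tag{5.8}$$

Indeed, for a fixed pair and with both bounds doubled, the failure probability is $O(n^{-\delta s})$. A net of orthonormal pairs of mesh $n^{-2}$ has $O(n^{4d})$ elements.

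Cut a monotone path into pieces of a sufficiently large constant length. If a piece starts at $z(u)$, with $u$ inside a cell, call $H=\max\{n^{3\delta},\|t(u)\|\}$ its *level*. We claim that the piece raises the squared norm by at least $Hn^{-4\delta}$.

For $H=n^{3\delta}$ this follows from Theorem 4.5 with parameter $\delta/2$, because the norm is $\Omega(n)$. Let $H$ be larger. By Lemma 5.2, cells have diameter $\tilde O(1/n)$ on the sphere. So every generator flipped in the piece has $|(v^i,u)|=\tilde O(1/n)$. At least $s$ distinct generators are flipped. By (5.8) with $u'=t(u)/H$, one of them has $|(v^i,t(u))|\ge Hn^{-2\delta}\ge n^\delta$. Throughout the piece the current point is within $\tilde O(1)$ of $h(u)u+t(u)$. The positive gain of this flip is thus at least $2Hn^{-2\delta}-\tilde O(1)$, which proves the claim.

All levels are $\tilde O(\sqrt n)$, so they fall into $O(\log n)$ fixed ranges $[H,2H)$. For each range, cover $S$ by $\tilde O((n/H^2)^{d-1})$ fixed caps of radius $H^2/n$. If a piece in this range starts in a cap, then $\|t\|=\tilde O(H)$ on the whole cap, by Lemma 5.2. At the center of a given cap, this bound has probability $\tilde O((H/\sqrt n)^{d-1})$. By Markov's inequality, with high probability only $\tilde O((\sqrt n/H)^{d-1})$ caps qualify, simultaneously for all ranges.

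On a qualifying cap, $h$ varies by $\tilde O(H^3/n)$. Hence $\|z\|^2=h^2+\|t\|^2$ varies by $\tilde O(H^3)$. Since the norm increases along the path, at most $\tilde O(H^2n^{4\delta})$ pieces in the range start in that cap. For $d\le3$, the number of pieces in each range is therefore

$$\tilde O\big(n^{4\delta}H^2(\sqrt n/H)^{d-1}\big)=\tilde O(n^{1+4\delta}).$$

Choose $\delta<\gamma/4$. ∎

### The optimum is out of reach

The summands of $h$ are independent, identically distributed Lipschitz functions, with square integrable Lipschitz constants. By the central limit theorem for such functions [16], $(h-\mu)/\sqrt n$ converges in law, in the uniform norm, to a continuous Gaussian field $G_0$ on $S$. After adding an independent normal constant and dividing by $\sqrt d$, this field has the law of

$$G(u)=W\big(\theta\mapsto\max\{(\theta,u),0\}\big).$$

Here $W$ is white noise for the uniform probability measure on $S$, so that $W(\varphi)$ is centered normal with variance $\|\varphi\|_2^2$. A continuous Gaussian field on a compact metric space whose increments have positive variance almost surely has a unique maximizer [17, Lemma 2.6]. Let $u^*$ be that of $G$.

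Say that $G$ has a *moat* at $(p,r)$ if

$$\max\{G(u):\|u-p\|=2r\}<\min\{G(u):\|u-p\|=3r\}.$$

Moats and maximizers are unchanged by adding constants and by positive scaling. So the next lemma applies to $G_0$ as well.

**Lemma 5.3** *For each $0<\varepsilon\le1$, almost surely $G$ has a moat at some $(p,r)$ with $\|u^*-p\|\le r\le\varepsilon/4$.*

We create moats at many scales by shifting the field, and count the ways of doing so. The shifts resemble the barriers of Nazarov and Sodin [19], and the counting is the multivalued map argument familiar from percolation. Let $\mathcal C\varphi(u)=\int\max\{(\theta,u),0\}\varphi(\theta)\,d\theta$. We use three standard facts.

- On even functions, $\mathcal C$ is half the cosine transform. It multiplies spherical harmonics of even degree $m$ by a number of absolute value $\Theta((1+m)^{-(d+2)/2})$, see [15].
- If $X=\sup_{\omega\in\Omega}W(\omega)$ is finite and $\|\omega\|_2^2\le b$ on $\Omega$, then $\mathbb P(X>\mathbb EX+y)\le e^{-y^2/(2b)}$ for $y>0$, see [1].
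- For $\varphi\in L^2(S)$ and a measurable set $\mathcal F$ of functions, the Cameron–Martin formula [7] states that

$$\mathbb P(G\in\mathcal F)=\mathbb E\Big[\mathbf 1_{\mathcal F}(G-\mathcal C\varphi)\,e^{W(\varphi)-\|\varphi\|_2^2/2}\Big].\tag{5.9}$$

**Proof of Lemma 5.3.** Let $L$ be large, and put $r_j=\varepsilon4^{-j}$ for $1\le j\le L$. Partition $S$ into $O(r_L^{1-d})$ Borel sets, each within distance $r_L$ of one point of $S$. Fix such a set $B$ and its point $p$. Constants below depend only on $d$.

*The shifts.* Fix a smooth function $\chi\ge0$ supported in $(1,3)$, with $\chi(2)=1$. Put

$$\psi_j(u)=r_j^{3/2}\big(\chi(\|u-p\|/r_j)+\chi(\|u+p\|/r_j)\big).$$

This function is even and nonnegative. It equals $r_j^{3/2}$ on the ring $\|u-p\|=2r_j$. It vanishes on $B$ and on all the other rings of radii $2r_l$ and $3r_l$ about $p$.

Let $\|\cdot\|_{H^a}$ be the Sobolev norm, which weights the harmonic component of degree $m$ by $(1+m)^a$. We have $\|\psi_j\|_{H^a}=O(r_j^{(d+2)/2-a})$ for each fixed $a\ge0$. For even integers $a$ this follows by differentiation, and for other $a$ by Hölder's inequality.

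Hence $\psi_j=\mathcal C\varphi_j$, where $\|\varphi_j\|_{H^1}=O(1/r_j)$ and $\|\varphi_j\|_{H^{-1}}=O(r_j)$. Pairing these two norms gives $|\int\varphi_j\varphi_l|=O(4^{-|j-l|})$. For all real coefficients $b_j$, it follows that

$$\Big\|\sum_jb_j\varphi_j\Big\|_2^2=O\Big(\sum_jb_j^2\Big).\tag{5.10}$$

*Fluctuations.* Put

$$\omega_u(\theta)=\max\{(\theta,u),0\}-\mathbf 1[(\theta,p)>0]\,(\theta,u).$$

Then $G(u)=(\zeta,u)+W(\omega_u)$ for a random vector $\zeta$ with $(\zeta,p)=G(p)$. Let $C_j$ be the cap $\|u-p\|\le3r_j$. Let $N_j$ be the band $|(\theta,p)|\le3r_j$, which has measure $O(r_j)$. We have $\omega_p=0$, and $|\omega_u-\omega_{u'}|\le\|u-u'\|\mathbf 1_{N_j}$ for $u,u'\in C_j$. Define

$$K_j=r_j^{-3/2}\max_{u\in C_j}|W(\omega_u)|+r_j^{1/2}|G(p)|+|W(\varphi_j)| .$$

On $C_j$, the increments of $W(\omega_u)$ have standard deviation $O(\sqrt{r_j}\,\|u-u'\|)$. The Sudakov–Fernique comparison [1] with a linear Gaussian field gives $\mathbb EK_j=O(1)$.

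The sum $\sum_jK_j$ is the supremum of $W(\omega)$ over the functions

$$\omega=\sum_j\Big(\pm r_j^{-3/2}\omega_{u_j}\pm r_j^{1/2}\max\{(\cdot,p),0\}\pm\varphi_j\Big),\qquad u_j\in C_j .$$

Each has $\|\omega\|_2^2=O(L)$. This follows from (5.10) and from

$$\Big\|\sum_jr_j^{-1/2}\mathbf 1_{N_j}\Big\|_2^2=O\Big(\sum_{j,l}2^{-|j-l|}\Big)=O(L).$$

By Gaussian concentration there is therefore a constant $K$ with

$$\mathbb P\Big(\sum_jK_j>KL\Big)\le4^{-dL}.\tag{5.11}$$

*Oscillation near the maximizer.* Let $\zeta'$ be the part of $\zeta$ orthogonal to $p$. Since $(p,u)=1-\|u-p\|^2/2$, on $C_j$ we have

$$|G(u)-G(p)-(\zeta',u)|\le5K_jr_j^{3/2}.$$

Suppose that $u^*\in B$. Then $(\zeta',u^*)\le r_j\|\zeta'\|$, while some $u\in C_j$ has $(\zeta',u)\ge2r_j\|\zeta'\|$. Maximality of $G(u^*)$ yields $r_j\|\zeta'\|\le10K_jr_j^{3/2}$. Thus $G$ varies by at most $70K_jr_j^{3/2}$ on $C_j$.

*Counting.* Let $\mathcal E_B$ be the event that $u^*\in B$, that $\sum K_j\le KL$, and that there is no moat at any $(p,r_j)$. On this event at least $L/2$ indices are *good*, meaning that $K_j\le2K$.

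For $I\subseteq\{1,\dots,L\}$, let $\mathcal F_I$ be the set of functions that have a unique maximizer, lying in $B$, and a moat at $(p,r_j)$ exactly for $j\in I$. These sets are disjoint. Put $\varphi_I=141K\sum_{j\in I}\varphi_j$.

Suppose that $\mathcal E_B$ holds and all members of $I$ are good. Subtracting $\mathcal C\varphi_I$ from $G$ raises no value and changes nothing on $B$. It creates moats at the scales in $I$ and leaves the other rings alone. So $G-\mathcal C\varphi_I\in\mathcal F_I$. Moreover, by (5.10) and $|W(\varphi_j)|\le2K$, the exponential factor in (5.9) is at least $\rho^{|I|}$ for a constant $\rho>0$. Summing (5.9) over $I$ gives

$$\mathbb P(u^*\in B)\ge\sum_I\mathbb P(G\in\mathcal F_I)\ge(1+\rho)^{L/2}\,\mathbb P(\mathcal E_B).$$

Now sum over $B$ and use (5.11). The probability that the required moat does not exist is at most $(1+\rho)^{-L/2}+O(\varepsilon^{1-d}4^{-L})$. Let $L\to\infty$. ∎

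**Proof of part 3.** The zonotope is determined by $h$. By Skorokhod's representation theorem we may therefore assume that $(h-\mu)/\sqrt n\to G_0$ uniformly, almost surely.

If $z$ is a boundary point of $Z$ with outer unit normal $u$, then

$$h(u)=(z,u)\le\|z\|\le h(\hat z).$$

Hence $(\hat z,u)\ge\min h/\max h\to1$. Uniformly over the boundary, it follows that

$$\|\hat z-u\|=o(1)\qquad\text{and}\qquad\|z\|=\mu+\sqrt n\,\big(G_0(\hat z)+o(1)\big).\tag{5.12}$$

Adjacent extreme points have a common normal, so their directions differ by $o(1)$. The direction of a point of largest norm maximizes $h$, and so tends to the maximizer $u^*$ of $G_0$.

Fix $\varepsilon$ and take a moat $(p,r)$ from Lemma 5.3. Consider a path from an extreme point $z$ with $\|\hat z-p\|>3r$ to the optimum. Its directions pass within $o(1)$ of the outer ring, and later within $o(1)$ of the inner ring. By (5.12), for large $n$ the later point has smaller norm, so the path is not monotone.

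Thus, for large $n$, the optimum is reachable from $z(u)$ only if $\|u-u^*\|\le2\varepsilon$. As $\varepsilon$ is arbitrary, the measure of the set of such $u$ tends to zero almost surely. Its expectation tends to zero as well. ∎

## 6 Concluding Remarks

By Theorem 3.1, no pivot rule makes the heuristic of [14] visit asymptotically fewer extreme points than a complete enumeration, for fixed rank and the worst instance and start. By Theorem 4.1, noise of inverse polynomial size makes the expected number of steps polynomial for every rule, with an exponent independent of the rank.

Theorem 5.1 separates speed from exactness. On large Gaussian instances the climb is short and its result has nearly optimal norm, since every extreme point does. Yet it almost never ends at the optimum. This suggests that the high success rates in [14] are a feature of small $n$.

Several questions remain. The exponent $C$ in Theorem 4.1 is large, and its true value is unknown. For Gaussian generators and $d\ge4$, we have not closed the gap between $n^{1-o(1)}$ and $n^{3/2+o(1)}$ for the length of a climb. Finally, part 3 of Theorem 5.1 gives no rate. A rate would tell how many random restarts are needed to find the optimum.
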